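# A SHORT PROOF OF A POLYNOMIAL PIVOT BOUND FOR THE DUAL SIMPLEX METHOD ON CAPACITATED NETWORKS

Claude

*Autonomous unpublished manuscript*

**Abstract** Nakayama proved that a minimum cost circulation in a network with $n\ge3$ vertices, $m$ arcs and positive integral capacities of at most $t$ bits can be found by the dual simplex method with capacity scaling in at most $4(n-2)(n-1)^2m(t+1)$ pivots. We give a short proof by means of a different pivot rule, which needs at most $n(n-1)m(t+1)/2$ pivots on the same scaled problems. The rule starts from any spanning tree of the given connected network and requires no special form of the trees it visits. A variant meets Nakayama's bound using only dual simplex pivots of the unscaled problem. Neither bound is strongly polynomial.

## 0. Background

Edmonds and Karp [3] showed by capacity scaling that the minimum cost flow problem is solvable in polynomial time. Ikura and Nemhauser [4] combined scaling with the dual simplex method for the transportation problem. Nakayama [5, Theorem 5.4] carried their approach over to general capacitated networks and obtained the bound quoted above. His algorithm partitions the current tree into subtrees of three kinds and makes auxiliary "trimming" pivots. Its analysis follows the partition through many cases.

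Stronger bounds are known. Orlin [6] and Orlin, Plotkin and Tardos [7] gave strongly polynomial dual simplex algorithms for the transshipment problem, to which the capacitated problem can be reduced. In that approach the tree is kept in a special form relative to a root. This form is set up at the start and restored by pivots after augmentations. Armstrong and Jin [1] gave a strongly polynomial dual simplex algorithm acting on the capacitated network itself.

The purpose of this paper is to prove Nakayama's theorem with as little apparatus as possible. Besides scaling, we borrow two ideas.

- We guide the pivots by an auxiliary flow that obeys the capacities but not the conservation law, as in [6,7].
- We count pivots by watching a directed subtree that can only grow. Borgwardt, Finhold and Hemmecke [2, proof of Theorem 1] used this idea to bring a prescribed arc into the tree within $n(n-1)/2$ steps, and Proposition 4.2 is an adaptation of their argument. Their subject is the diameter of the dual polyhedron, so their target vertex is given and their steps need not be simplex pivots.

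The two ideas are joined by a single cut equation (Proposition 4.1). It shows that a legitimate leaving arc can be found on the border of the growing subtree, whatever the rest of the tree looks like. Hence we need no tree partition, trimming, special form of the tree, transformation of the network or anticycling device. No result of the cited papers is used in the proofs.

## 1. Minimum Cost Flow Problem

Let $G=(V,A)$ be a directed graph with $n\ge2$ vertices and $m$ arcs, connected when directions are ignored. Parallel arcs are allowed. Each arc $a$ has a real cost $c(a)$ and a positive integral capacity $b(a)$. A *circulation* is a function $x:A\to\mathbb R$ whose inflow equals its outflow at every vertex. We consider

$$\text{(P):}\qquad \min\Big\{\sum_{a\in A}c(a)x(a)\ :\ x\text{ is a circulation},\ \ 0\le x(a)\le b(a)\ \ (a\in A)\Big\}.$$

To treat lower and upper bounds alike, we give each arc $a$ a formal reverse $\bar a$, with $\bar{\bar a}=a$. We call $a$ and $\bar a$ the two *darts* of the arc, and write $\partial^+e$ and $\partial^-e$ for the tail and head of a dart $e$. Flows, costs and capacities are extended by

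$$x(\bar a)=-x(a),\qquad c(\bar a)=-c(a),\qquad b(\bar a)=0\qquad(a\in A).$$

The bounds in (P) then say that $x(e)\le b(e)$ for every dart $e$, and we have

$$b(e)\ge0,\qquad b(e)+b(\bar e)>0. \tag{1.1}$$

For $S\subseteq V$, let $\delta S$ be the set of darts with tail in $S$ and head outside $S$. The value of a function on a set means its sum over that set. Opposite darts cancel, so $x(\delta S)=\sum_{v\in S}x(\delta\{v\})$ for every $x:A\to\mathbb R$. In particular, $x(\delta S)=0$ if $x$ is a circulation.

## 2. Dual Simplex Method

This section recalls the standard method in the above notation.

### 2.1. Bases, Potentials and Circulations

A *basis* is a pair $B=(T,F)$, where $T$ is a spanning tree and $F$ consists of one dart of each arc outside $T$. Both darts of an arc of $T$ are called *tree darts*. A basis determines

- its *basic circulation* $x$, the unique circulation with $x=b$ on $F$;
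- a *potential* $p$, unique up to an additive constant, whose reduced costs $\tau(e)=c(e)+p(\partial^+e)-p(\partial^-e)$ vanish on tree darts.

The basis is *dual feasible* if $\tau\le0$ on $F$. This condition does not involve $b$. Since $\tau(\bar e)=-\tau(e)$, every spanning tree belongs to a dual feasible basis.

A tree dart $e$ is *violated* if $x(e)>b(e)$. A dual feasible basis without violated darts is called *optimal*. Its basic circulation $x$ solves (P), because $x$ is feasible and every feasible $y$ satisfies

$$\sum_{a\in A}c(a)\big(y(a)-x(a)\big)=\sum_{a\in A}\tau(a)\big(y(a)-x(a)\big)=\sum_{e\in F}\tau(e)\big(y(e)-b(e)\big)\ge0 .$$

### 2.2. Pivots

Let $e$ be a violated dart of a dual feasible basis.

**Operation PIVOT($e$)**

Step 1: Let $W$ be the vertex set of the component of $T-e$ containing $\partial^+e$. Put $H=\{f\in\delta W:\bar f\in F\}$.

Step 2: Choose any $f\in H$ of least reduced cost. Replace $T$ by $T-e+f$ and $F$ by $F-\bar f+e$.

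**Proposition 2.1.** The set $H$ is nonempty, and the new basis is dual feasible.

*Proof:* The set $\delta W$ consists of $e$, the darts of $H$, and some darts of $F$. If $H$ were empty, we would have $0=x(\delta W)>b(\delta W)\ge0$.

Put $\rho=\tau(f)\ge0$. The new potential is obtained by subtracting $\rho$ from $p$ on $W$. This lowers $\tau$ by $\rho$ on $\delta W$, raises it by $\rho$ on the reverse darts, and changes nothing else. Thus $\tau(e)$ becomes $-\rho\le0$. The only darts of $F$ whose reduced costs rise are the reverses of darts of $H$, and these costs remain nonpositive by the choice of $f$. □

## 3. Choice of the Leaving Arc

### 3.1. Companions and Their Deficiency

A *companion* of a basis $(T,F)$ is a function $z:A\to\mathbb Z$ such that $z\le b$ on all darts and $z=b$ on $F$. It agrees with the basic circulation outside $T$, but need not be a circulation. The *excess* of a vertex $v$ and the *deficiency* of $z$ are

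$$g(v)=-z(\delta\{v\}),\qquad d(z)=\sum_{v\in V}\max\{g(v),0\}.$$

The excesses sum to zero. Hence, if $d(z)=0$, then $z$ is the basic circulation and no dart is violated.

A dart $e$ is *open* if $z(e)<b(e)$ and *closed* if $z(e)=b(e)$. By (1.1), the reverse of a closed dart is open.

Given a vertex $s$, let $S$ be the set of vertices reachable from $s$ along open tree darts, including $s$ itself. The tree darts in $\delta S$ are called *border darts*. They are all closed, by the definition of $S$.

### 3.2. Description of the Algorithm

We keep a dual feasible basis $B$ and a companion $z$. The following procedure is applied to a vertex $s$ with $g(s)>0$.

**Procedure SEND($s$)**

Step 1: Compute $S$ for the current tree. If some $v\in S$ has $g(v)<0$, increase $z$ by one along the tree path from $s$ to $v$, and stop.

Step 2: Choose any violated border dart $e$, perform PIVOT($e$), and go to Step 1. (Here $z$ is not changed.)

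**Algorithm SOLVE($B,z$)**

While some vertex $s$ has $g(s)>0$, perform SEND($s$).

## 4. Estimation of the Number of Pivots

**Proposition 4.1.** If $g(S)>0$, then some border dart is violated.

*Proof:* Let $x$ be the basic circulation. Then

$$(x-z)(\delta S)=g(S)>0,$$

and $x-z$ vanishes outside the tree. So some border dart $e$ has $x(e)>z(e)=b(e)$. □

**Proposition 4.2.** After a pivot on a border dart, $z$ is still a companion. For fixed $z$ and $s$, at most $n(n-1)/2$ such pivots can be made in succession.

*Proof:* Let $e$, $W$ and $f$ be as in PIVOT. The only dart added to $F$ is $e$, which is closed, so $z$ remains a companion. The entering dart $f$ is open, because $\bar f$ belonged to $F$ and is therefore closed.

The open tree paths from $s$ stay inside $S$, so they survive the removal of $e$. Hence $S\subseteq W$, and $S$ loses no vertex. The head of $f$ lies outside $W$, which leaves two cases.

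(1) The tail of $f$ is in $S$. Then $S$ gains the head of $f$.

(2) Neither end of $f$ is in $S$. Then the tree darts leaving $S$ are the old border darts other than $e$, all of them closed. So $S$ is unchanged and has one border dart fewer.

Since $S$ spans a subtree of $T$, its border darts have distinct heads, and there are at most $n-|S|$ of them. Thus at most $n-j$ pivots start with $|S|=j$. The total is at most $\sum_{j=1}^{n}(n-j)=n(n-1)/2$. □

**Theorem 4.3.** From any dual feasible basis $B$ with a companion $z$, SOLVE reaches an optimal basis and a companion of deficiency zero in at most $\frac12n(n-1)\,d(z)$ pivots. It uses $O(m+n^2m\,d(z))$ arithmetic operations.

*Proof:* When Step 2 of SEND is reached, $S$ contains no vertex of negative excess, so $g(S)\ge g(s)>0$. By Propositions 4.1 and 2.1, the pivot can be made and preserves dual feasibility. By Proposition 4.2, SEND stops after at most $n(n-1)/2$ pivots.

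On stopping, SEND increases $z$ by one on a path of open tree darts. Since $z$ and $b$ are integral, $z$ remains a companion and $d(z)$ falls by exactly one. After $d(z)$ calls the deficiency is zero, and the basis is optimal.

Each execution of Step 1 or Step 2 takes $O(m)$ operations, even if $x$, $p$, $g$ and $S$ are computed afresh. □

## 5. Application of Capacity Scaling

### 5.1. The Main Theorem

We use the same scaled problems as [5]. Put

$$t=\lfloor\log_2\max_{a\in A}b(a)\rfloor+1,\qquad b_k=\lceil b/2^{t-k}\rceil\quad(0\le k\le t),$$

and let P($k$) be (P) with capacities $b_k$. These are positive integers on $A$, where they satisfy

$$b_0=1,\qquad b_t=b,\qquad 2b_{k-1}-1\le b_k\le 2b_{k-1}. \tag{5.1}$$

**Proposition 5.1.** Let $B=(T,F)$ be a basis.

(1) The function $z$ equal to $1$ on $A\cap F$ and to $0$ on the other arcs is a companion of $B$ for $b_0$, and $d(z)\le m$.

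(2) If $z$ is a companion of $B$ for $b_{k-1}$, then $z'(a)=\min\{2z(a),b_k(a)\}$ $(a\in A)$ defines a companion of $B$ for $b_k$, and $d(z')\le2d(z)+m$.

*Proof:* Changing a function by one on a single arc raises its deficiency by at most one. Comparison with the zero function gives (1).

In (2), clearly $0\le z'\le b_k$ on $A$. For an arc $a\in F$ we have $z'(a)=b_k(a)$ by (5.1), and for an arc $a$ with $\bar a\in F$ we have $z'(a)=0$. So $z'$ is a companion. By (5.1), it differs from $2z$ by at most one on each arc, which gives the bound. □

**Scaling Algorithm**

Step 0: Take any dual feasible basis $B$.

Step 1: For $k=0,1,\dots,t$, carry out *phase* $k$: form the companion $z$ for $b_k$ given by Proposition 5.1, and apply SOLVE($B,z$) to P($k$).

**Theorem 5.2.** For a connected network with positive integral capacities, the Scaling Algorithm solves (P) in at most

$$\tfrac12\,n(n-1)\,m\,(t+1)$$

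pivots and $O(n^2m^2(t+1))$ arithmetic operations. Each pivot is a dual simplex pivot of the current problem P($k$).

*Proof:* A change of capacities preserves dual feasibility. Every phase ends with deficiency zero, so by Proposition 5.1 every phase begins with deficiency at most $m$. Apply Theorem 4.3 to each of the $t+1$ phases. The last one solves P($t$), which is (P). □

For $n\ge3$ we have $n\le8(n-1)(n-2)$, so this number is at most $4(n-2)(n-1)^2m(t+1)$. This proves Theorem 5.4 of [5].

(For $n=2$ the latter expression is zero, and indeed (P) can be solved without pivots. Saturate any loops of negative cost, and keep sending flow round the cheapest pair of opposite unsaturated arcs while its cost is negative.)

### 5.2. Pivoting in the Unscaled Problem

The following supplement is not needed for Theorem 5.2. It shows that scaling can be confined to the companion, so that the whole computation is one run of the dual simplex method on (P).

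We make two changes in the Scaling Algorithm.

(a) The basic circulation $x$ and the word "violated" always refer to $b$. The companion $z$ and the words "open" and "closed" still refer to $b_k$.

(b) In a phase $k<t$, SEND($s$) is called only for vertices with $g(s)\ge m$, and the phase ends when there are none.

**Theorem 5.3.** For a connected network with positive integral capacities, the modified algorithm leads from any dual feasible basis to an optimal one in at most $\frac12n(n-1)(2n-1)m(t+1)$ pivots. Each of them is a dual simplex pivot of (P). For $n\ge3$, this number is at most $4(n-2)(n-1)^2m(t+1)$.

*Proof:* Phase $t$ is unchanged. We check that Step 2 of SEND can be executed in a phase $k<t$. Put $\Delta=2^{t-k}$. Since $0\le\Delta b_k-b<\Delta$, we have $|x-\Delta z|<\Delta$ on all darts outside the tree. When Step 2 is reached,

$$(x-\Delta z)(\delta S)=\Delta\,g(S)\ge\Delta\,g(s)\ge m\Delta .$$

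The darts outside the tree contribute less than $m\Delta$ to the left side. So some border dart $e$ has $x(e)>\Delta z(e)=\Delta b_k(e)\ge b(e)$. This dart is violated, and Proposition 2.1 applies to it.

The proof of Proposition 4.2 makes no use of $x$. Hence each call of SEND still lowers $d(z)$ by one after at most $n(n-1)/2$ pivots.

At most $n-1$ vertices have positive excess, so a phase $k<t$ ends with $d(z)\le(n-1)m$. By Proposition 5.1, every phase begins with $d(z)\le(2n-1)m$, which gives the pivot bound. The last assertion follows from

$$8(n-1)(n-2)-n(2n-1)=(n-3)(6n-5)+1. \qquad\square$$
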